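# Persistent Instability of Two-Sided Krylov Models: A Counterexample to the Padé Conjecture for Functions Meromorphic in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**—The two-sided Krylov (Lanczos) model of a stable system can be unstable, and a common remedy is to raise its order. We show that this remedy can fail permanently. We construct a single-input single-output discrete-time system, with complex coefficients and a compact state operator of arbitrarily small norm, whose Lanczos models exist at every order and have spectral radii tending to infinity. Equivalently, there is a function meromorphic in the whole plane and holomorphic at the origin whose $n$th diagonal Padé approximant has, for all large $n$, a pole $z_n$ with $z_n\to0$. No subsequence converges uniformly in any neighborhood of the origin. This disproves the Baker–Gammel–Wills conjecture for functions meromorphic in the plane, as well as its local form. The case of entire functions is not settled. The construction uses the Toda flow in complex time to nest isospectral periodic matrices inside one another.

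## I. Introduction

Controllers for large networks are commonly designed on reduced models, and many designs need the reduced model to be stable. An example is the retrofit controller of Ishizaki, Koike, and Imura [1]. Its model matches a controllable and an unobservable Krylov subspace of the plant, and these two subspaces determine the model eigenvalues. It is suggested in [1, Sec. III-C] that, for a stable plant, a stable model can be expected once the dimension is raised.

This expectation is a form of an old question. For a scalar plant, the Lanczos models are the diagonal Padé approximants of the transfer function. Baker, Gammel, and Wills [2] conjectured that, for a function meromorphic in a disc, some subsequence of these approximants converges locally uniformly away from the poles of the function. The conjecture is false in this generality [3], [4]. Two weaker forms are particularly relevant to model reduction. The first assumes that the function is meromorphic in the whole plane, which corresponds to a compact state operator. The second asks for convergence only in some neighborhood of the origin, which would give stable models for sufficiently strong damping.

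This paper disproves both forms with one example.

- There is a function meromorphic in $\mathbb C$ and holomorphic at $0$ whose diagonal Padé approximants have poles tending to $0$ along the full sequence (Theorem 7).
- There are stable plants with compact state operator whose Lanczos models are unstable at every sufficiently large order. There are also finite-dimensional stable plants, of unbounded dimension, for which only boundedly many orders are stable (Theorem 8). These plants are complex with one port, or real with two ports.

The main ingredient is a family of periodic complex tridiagonal matrices. Each has spectrum $[-2,2]$, yet at every site its dominant Floquet solution vanishes for some very large spectral parameter. A slow modulation moves the local spectrum slightly while keeping the true spectrum fixed. We repeat this on many scales, so that the small displacements accumulate at every site. To insert one scale into the next, we flatten the inner matrix by the Toda flow, insert it while it is small, and reverse the flow.

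To place the result, we recall the closest earlier work. Lubinsky [3] disproved the original conjecture with a Rogers–Ramanujan continued fraction, and Buslaev [4] gave an algebraic counterexample holomorphic in the disc. Neither function is meromorphic in the plane, and in both cases the full sequence converges near the origin. For functions meromorphic in the plane, convergence in capacity holds by the Nuttall–Pommerenke theorem [5]. A locally uniformly convergent subsequence exists for entire functions with very rapidly decreasing coefficients, and for most entire functions in the sense of category [6], [7]. To our knowledge, no counterexample meromorphic in the plane was known; see [7] for this question. In systems theory, instability of partial realizations was studied in [8], and restarts that remove unstable poles in [9].

Several of our tools come from elsewhere. Complex periodic potentials with the spectrum of the free operator go back to Gasymov [10]. We solve the Toda flow by factorization, as in [11], [12]. The Wiener-algebra contraction in Lemma 2 follows the method of Duchon and Robert [13]. Choosing steps tangent to the level sets of a plurisubharmonic function is a device from the construction of proper holomorphic discs [14].

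Section II formulates the problem. Section III constructs the periodic matrices, Section IV derives the counterexamples, and Section V concludes.

*Notation:* The spectral radius is $\operatorname{rad}(\cdot)$. For an $N$-periodic sequence $h_n=\sum_{k\in\mathbb Z_N}\hat h_ke^{2\pi ikn/N}$, we put $\|h\|=\sum_k|\hat h_k|$. This norm is submultiplicative and dominates the supremum norm.

## II. Problem Formulation

### A. Motivating Example

Consider a discrete-time system $(A,B,C)$ on a Hilbert space, with transfer function $G(\lambda)=C(\lambda I-A)^{-1}B$. Let
$$P_n=[B\ \ AB\ \cdots\ A^{n-1}B],\qquad O_n=[C;\ CA;\ \ldots;\ CA^{n-1}].$$
If $O_nP_n$ is invertible, the *Lanczos model of order $n$* exists, and its state matrix is
$$\hat A_n=(O_nP_n)^{-1}O_nAP_n. \tag{1}$$
This is the projection of [1] when exactly $n$ Krylov directions per port are matched on each side.

For $G(\lambda)=\delta\lambda^{-1}+\lambda^{-2}$ with $0<\delta<1$, all poles are at the origin, but $\hat A_1=1/\delta$ is unstable. The second-order model is exact, so one more state removes the instability. We ask whether such a recovery must occur.

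### B. Description in Tridiagonal Form

A tridiagonal matrix $J=(a_n,b_n)$, with complex coefficients and $a_n\ne0$, acts by
$$(J\psi)_n=\psi_{n+1}+b_n\psi_n+a_n\psi_{n-1}.$$
We use the following standard facts [15]. Suppose that $J$ is indexed by $n\ge0$ and that $CA^kB=(J^k)_{00}$ for all $k$. Then every Lanczos model exists, and $q_n(\lambda)=\det(\lambda I-\hat A_n)$ satisfies
$$q_{n+1}=(\lambda-b_n)q_n-a_nq_{n-1},\qquad q_{-1}=0,\quad q_0=1. \tag{2}$$
The model transfer function $G_n$ has denominator $q_n$ in lowest terms. Moreover, $G_n(1/z)$ is the Padé approximant $[n/n]$ of $f(z)=G(1/z)$.

We also use matrices indexed by $\mathbb Z$. The *free* matrix has $a_n\equiv1$ and $b_n\equiv0$. For $\mu\notin[-2,2]$, define $x=x(\mu)$ by $x+x^{-1}=\mu$ and $|x|>1$. An $N$-periodic matrix is called *isospectral* if the Floquet multipliers of $J\psi=\mu\psi$ are $x^{\pm N}$ for all such $\mu$. A nonzero solution with multiplier $x^N$ is *dominant*. It is unique up to a scalar, so we can define
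$$Z_n(J)=\{\mu\notin[-2,2]:\text{ the dominant solution has }\psi_n=0\}.$$

A *frame* is a pair $s=(c,\alpha)\in\mathbb C\times(\mathbb C\setminus\{0\})$. It acts by $s\cdot J=(\alpha^2a_n,\,c+\alpha b_n)$. The solutions of $s\cdot J$ at $c+\alpha\mu$ are $\alpha^n\psi_n$, and we carry over the term dominant. Put
$$\rho(s)=\max|c\pm2\alpha|,\qquad \Psi(s)=|c|^2+36\log|\alpha|.$$

### C. Persistent Instability Problem

**Problem.** Given $\epsilon\in(0,1)$, find a single-input single-output system such that:

- (i) $A$ is compact and $\|A\|\le\epsilon$;
- (ii) the Lanczos model exists at every order;
- (iii) $\operatorname{rad}(\hat A_n)\to\infty$ as $n\to\infty$.

Specification (iii) concerns every large order. Instability along a subsequence would not suffice.

## III. Construction of Isospectral Periodic Matrices

### A. Toda Flow in Complex Time

Consider
$$\dot a_n=ia_n(b_n-b_{n-1}),\qquad \dot b_n=i(a_{n+1}-a_n),\qquad \dot\psi_n=-ia_n\psi_{n-1}. \tag{3}$$
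These equations preserve the relation $J\psi=\mu\psi$. For periodic $J$, they preserve the Floquet multipliers, the product of the $a_n$, and the mean of the $b_n$. Furthermore, $(s\cdot J)(t)=s\cdot(J(\alpha t))$.

The first lemma states that the flow over a fixed time is local, even if singularities occur at intermediate times.

**Lemma 1.** Let $J$ have bounded coefficients and $\inf|a_n|>0$. The coefficients of $J(t)$ extend meromorphically to $t\in\mathbb C$. Call $t$ *regular* if none of them has a pole there. There are entire functions $\tau_n$ and meromorphic functions $\nu_{n,j}$, $j\le n$, with $\nu_{n,n}=1$, such that:

(a) $t$ is regular if and only if $\tau_n(t)\ne0$ for all $n$.

(b) If $\tau_n(t)\neq0$, then $\sum_jR^{n-j}|\nu_{n,j}(t)|<\infty$ for every $R>0$, and every solution of $J\psi=\mu\psi$ evolves as
$$\psi_n(t)=\sum_{j\le n}\nu_{n,j}(t)\psi_j(0).$$

(c) Suppose that uniformly bounded matrices converge coefficientwise to $J$, and that $t$ is regular for $J$. Then, for each $n$, their quantities $\tau_n(t)$, $a_n(t)$, $b_n(t)$ converge to those of $J$. Their rows $\nu_{n,\cdot}(t)$ converge in every weighted norm in (b).

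*Proof:* For small $t$, factor $e^{itJ}=L_-L_+$, with $L_-$ unit lower triangular and $L_+$ upper triangular, and set $\nu=L_-^{-1}$. Differentiation gives the usual solution $J(t)\nu=\nu J$, $\psi(t)=\nu\psi(0)$. In particular, $a_n(t)$ and $b_n(t)$ are polynomials in finitely many entries of $\nu$ and $J$.

Let $\Pi$ be the projection onto the sites $j<n$, and let $J_n=\Pi J\Pi$. On the range of $\Pi$,
$$\Pi e^{itJ}\Pi e^{-itJ_n}=I+E(t),\qquad E(t)=ia_n\int_0^t(\Pi e^{it'J}e_n)(e_{n-1}^{\mathsf T}e^{-it'J_n})\,dt'.$$
Thus $E$ is an entire trace-class function. Put $\tau_n=\det(I+E)$. For small $t$, we have $(\log\tau_n)'=ia_n(0)(L_+)_{n-1,n}/(L_+)_{n-1,n-1}$, and hence $(\log\tau_n)''=-a_n(t)$. The $n$th row of $\nu$ is
$$e_n^{\mathsf T}-e_n^{\mathsf T}e^{itJ}\Pi e^{-itJ_n}(I+E(t))^{-1}. \tag{4}$$
These formulas give the meromorphic continuation and (a).

Bounded coefficientwise convergence implies strong convergence of the matrices and their transposes. Therefore $E$ converges in trace norm, and (4) converges in $\ell^2$.

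Finally, apply the same formulas to the bounded matrix with entries $R^{j-k}J_{jk}$. It has the same $\tau_n$, and its row (4) is $R^{n-j}\nu_{n,j}$. This holds for small $t$, and hence everywhere by continuation. Since $R$ is arbitrary, the weighted assertions follow. Solutions of $J\psi=\mu\psi$ grow at most exponentially, so the formula in (b) also persists by continuation. ∎

For periodic $J$, any regular time can be joined to $0$ through regular times. Along such a path, $(\psi_n,\psi_{n-1})$ solves a linear differential equation. Hence dominant solutions evolve into dominant solutions, and in particular remain nonzero.

Next we construct isospectral matrices near the free one, with estimates independent of the period. Write $a_n=e^{u_n}$, $\omega_k=2|\sin(\pi k/N)|$, and $\omega=\omega_1\ge4/N$.

**Lemma 2.** There are absolute constants $\epsilon_0,\epsilon_1,C_0>0$ such that the following hold for every $N\ge2$.

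(a) Let $h$ be $N$-periodic with mean zero and $\|h\|<\epsilon_0$. Then (3) has an $N$-periodic solution for $t\ge0$, with $u(0)=h$ and $b$ of mean zero, such that
$$\sum_k\sup_{t\ge0}e^{\omega t}\big(|\hat u_k(t)|+|\hat b_k(t)|\big)\le C_0\|h\|\le\epsilon_1. \tag{5}$$
In this norm, the solution is holomorphic and $C_0$-Lipschitz in $h$. Its initial matrix, denoted by $J[h]$, is isospectral.

(b) Two $N$-periodic solutions on $t\ge0$ with $\sum_k\sup_t|\hat u_k(t)|\le\epsilon_1$ coincide if they have the same $u(0)$ and the same mean of $b$. Here $u$ need not have mean zero.

(c) For $h$ in a smaller ball depending on $N$, and for $|\arg t|\le\pi/4$, we have $J[h](t)=J[\Theta_th]$. The map $\Theta_th$ is holomorphic in $(h,t)$. Together with its first derivatives, it tends to zero exponentially as $|t|\to\infty$.

*Proof:* Put $w=e^u-1-u$. Eliminating $b$ from (3) gives $\ddot{\hat u}_k=\omega_k^2(\hat u_k+\hat w_k)$. For bounded solutions with $u(0)=h$, this is equivalent to
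$$\hat u_k(t)=e^{-\omega_kt}\hat h_k-\frac{\omega_k}{2}\int_0^\infty\big(e^{-\omega_k|t-t'|}-e^{-\omega_k(t+t')}\big)\hat w_k(t')\,dt'. \tag{6}$$
The kernel has mass at most one, and $w$ is quadratic at $u=0$. The right-hand side is therefore a contraction on a small ball in the norm of (b). Since $\dot u$ determines $b$ up to its mean, (b) follows.

For $k\ne0$ we also have
$$\omega_k\int_0^\infty e^{-\omega_k|t-t'|}e^{-2\omega t'}dt'\le4e^{-\omega t}. \tag{7}$$
If $\omega_k\ge3\omega/2$, this follows by replacing $e^{-2\omega t'}$ with $e^{-\omega t'}$. Otherwise, use $e^{-\omega_k|t-t'|}\le e^{-\omega(t-t')}$.

By (7), equation (6) is also a contraction in the weighted norm of (5), uniformly in $N$. Recover $b$ from $\dot u_n=i(b_n-b_{n-1})$. Then $|\hat b_k|=|\dot{\hat u}_k|/\omega_k$, which is bounded by differentiating (6) and using (7). The flow preserves the Floquet multipliers and converges to the free matrix. This proves (a).

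By (b), $J[h](t)=J[u(t)]$ for small $h$ and $t\ge0$. Thus $u$ solves an autonomous holomorphic equation on the mean-zero sequences, with linear part $-\operatorname{diag}(\omega_k)$. In a small ball, its Euclidean norm decreases exponentially along every ray $|\arg t|\le\pi/4$. Analytic continuation and Cauchy's estimates give (c). ∎

### B. Slow Modulation

The continuum counterpart of (3), for functions that are $2\pi$-periodic in $\theta$, is
$$U_t=iV_\theta,\qquad V_t=i(e^U)_\theta. \tag{8}$$
Its *local segment* at $(\theta,t)$ has the endpoints $r_\pm=V\pm2e^{U/2}$. Given a frame $s=(c,\alpha)$, put
$$\gamma(\theta)=e^{U(\theta,0)/2},\qquad s_\theta=\big(c+\alpha V(\theta,0),\ \alpha\gamma(\theta)\big).$$
We choose a modulation that increases $\Psi$ at every phase $\theta$. Write $\theta_n=2\pi n/N$.

**Lemma 3.** For a sufficiently small absolute constant $c_0>0$, the following holds. If $\rho(s)<3$ and $0\le\beta\le c_0|\alpha|^2$, then (8) has a solution on $t\geq0$ that depends smoothly on $(s,\beta)$ and is $O(\beta e^{-t})$ together with two derivatives. The function $U(\cdot,0)$ is a mean-zero trigonometric polynomial of degree at most two. Moreover:

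(a) For $h_n=U(\theta_n,0)$, the solution in Lemma 2 satisfies
$$(u_n,b_n)(t)=(U,V)(\theta_n,2\pi t/N)+o(1)$$
as $N\to\infty$, uniformly in $n$, $t\ge0$, $s$, and $\beta$.

(b) $\Psi(s_\theta)\ge\Psi(s)+|\alpha|^2\beta^2$ for every $\theta$.

(c) Fix $\theta$ and $|\zeta|=1$, and define the *height* $H(\mu)=\operatorname{Re}\big(\bar\zeta(c+\alpha\mu)\big)$. Let $\max\{\rho(s),\rho(s_\theta)\}\le R\le4$. There is a path from $(\theta,0)$ to $t=\infty$ on which $H(r_\pm)\le R$. It consists of a possibly empty arc in $t=0$, followed by a ray with constant $\theta$. If $\rho(s)<R$ and one endpoint initially has height $R$, then this height has negative initial derivative, and both heights are less than $R$ at all later points, including $t=\infty$.

*Proof:* Put $\kappa=\bar c\alpha/9$, so that $|\kappa|\le1/2$. Prescribe
$$U(\theta,0)=2\beta(\xi_+e^{i\theta}+\xi_-e^{-i\theta})+\beta^2\xi_2e^{2i\theta},\qquad \xi_\pm=\frac{\pm1}{1\pm\kappa},$$
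where the bounded smooth function $\xi_2(s)$ is chosen below. Solve (6) with $k\in\mathbb Z$ and $\omega_k=|k|$, inserting the submultiplicative weight $(1+|k|)^2$ in the norm. This gives a solution of (8), with $U$ and $V$ of mean zero, such that
$$\begin{aligned}
U&=2\beta e^{-t}(\xi_+e^{i\theta}+\xi_-e^{-i\theta})+O(\beta^2e^{-t}),\\
V&=2\beta e^{-t}(\xi_+e^{i\theta}-\xi_-e^{-i\theta})+O(\beta^2e^{-t}),\\
r_\pm&=\pm2\pm4\beta\xi_\pm e^{\pm i\theta-t}+O(\beta^2e^{-t}).
\end{aligned} \tag{9}$$
These estimates hold with two derivatives, the time derivatives being supplied by (8).

For (a), replace $|k|$ by $(N/\pi)|\sin(\pi k/N)|$. The fixed point of the resulting equation, sampled at $\theta_n$, is the discrete solution in the time variable $2\pi t/N$. All these maps are contractions in the unweighted norm, with a common constant. By dominated convergence in $k$, they move $U$ by $o(1)$. Their fixed points therefore converge to $U$. The differentiated form of (6) gives the convergence to $V$ in the same way. The convergence is uniform because the initial data range over a bounded finite-dimensional set.

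For (b), we have at $t=0$
$$\Psi(s_\theta)-\Psi(s)=18\operatorname{Re}(U+\kappa V)+|\alpha V|^2.$$
The term of order $\beta$ vanishes by the choice of $\xi_\pm$. The second-order terms of $U$ and $V$ contain only the frequencies $\pm2$. Hence the coefficient of $\beta^2$ is
$$4|\alpha|^2(|\xi_+|^2+|\xi_-|^2)+\operatorname{Re}\big[(d_0(s)+18(1+\kappa)\xi_2)e^{2i\theta}\big],$$
with $d_0$ bounded, smooth, and independent of $\xi_2$. Choose $\xi_2$ to cancel the bracket. Since $|\xi_\pm|\ge2/3$ and the remainder is $O(\beta^3)$, (b) holds for small $c_0$.

For (c), we may assume $\beta>0$. Each endpoint height differs from its value at $t=\infty$ by at most some $d_1=O(|\alpha|\beta)$. The points $c\pm2\alpha$ lie in the disc of radius $R$ and are $4|\alpha|$ apart. If $H(2)$ and $H(-2)$ were both at least $R-d_1$, that distance would be $O(\sqrt{d_1})$, which is impossible for small $c_0$. Thus one endpoint stays uniformly below height $R$.

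By (9), the other endpoint $r$ satisfies
$$H(r(\theta,t))-H(r|_{t=\infty})=\kappa_0e^{-t}\big(\cos(\theta-\theta_*)+O(\beta)\big)$$
for some $\kappa_0>0$ and $\theta_*$, with the corresponding estimates for first derivatives. If $|\cos(\theta-\theta_*)|\ge1/2$, follow the ray, on which the height is monotone. Otherwise, move in $t=0$ in the direction of decreasing cosine until the cosine equals $-1/2$, and then follow the ray. The height has negative derivative on the arc, and stays below its limiting value on the ray. All assertions in (c) follow. ∎

### C. Nesting with Zero Analysis

A *family* of period $p$ is a map
$$K(s)=J[h(s)](-T_0),$$
where $h$ is a smooth compactly supported map from frames to mean-zero $p$-periodic sequences of norm less than $\epsilon_0$, and $-T_0\le0$ is regular for every $s$. The matrices $K(s)$ are isospectral and continuous in $s$. By increasing $T_0$ and flowing $h$ forward, we may assume that $h(s)$ lies in the ball of Lemma 2(c).

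We now insert a family into a slow modulation. Let $\beta(s)$ be smooth and compactly supported in $\{\rho<3\}$, with $0\le\beta\le c_0|\alpha|^2$. Take $U,V$ from Lemma 3, and put $U=V=0$ where $\beta=0$. For large $T$, define the $p$-periodic sequence
$$\eta(\theta)=\Theta_{\gamma(\theta)T-T_0}\,h(s_\theta),\qquad\text{so that}\qquad J[\eta(\theta)](-\gamma(\theta)T)=K(s_\theta). \tag{10}$$
For a large multiple $N$ of $p$, put
$$h^+_n(s)=U(\theta_n,0)+\eta_n(\theta_n)-\bar\eta,\qquad K^+(s)=J[h^+(s)](-T), \tag{11}$$
where the constant $\bar\eta$ makes the mean zero.

**Lemma 4.** There are positive numbers $\delta_T\to0$ such that the following hold for each large $T$.

(a) For all sufficiently large $N$, the solution starting at $J[h^+(s)]$ is within $\delta_T$ of $(U,V)(\theta_n,2\pi t/N)$ in the variables $(u_n,b_n)$, for all $s$, $n$, and $t\ge0$.

(b) Suppose that $N\to\infty$, $s_N\to s$, $\theta_{n_N}\to\theta$, and $n_N\equiv n \pmod p$. Along a subsequence, the matrices $J[h^+(s_N)]$, translated so that site $n_N$ becomes site $n$, converge coefficientwise to
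$$J_\infty=(v,\gamma(\theta))\cdot J[\eta(\theta)],\qquad |v-V(\theta,0)|\le\delta_T.$$
Furthermore, $J_\infty(-T)=(v,\gamma(\theta))\cdot K(s_\theta)$.

(c) For all sufficiently large $N$, the map $K^+$ is a family of period $N$, and $K^+(s)=K(s)$ wherever $\beta(s)=0$.

*Proof:* By Lemma 2(c), the $p$ Fourier coefficients of $\eta(\theta)$ tend to zero in $C^1$ as functions of $\theta$ when $T\to\infty$, uniformly in $s$. By the Cauchy–Schwarz inequality, the $C^1$ norm controls the sum of the moduli of the Fourier coefficients in $\theta$. Hence the norm of the sequence $\eta_n(\theta_n)$ tends to zero, uniformly in $N$ and $s$. Lemmas 2(a) and 3(a) now give (a).

For fixed $T$, the same $C^1$ bound shows that $\bar\eta\to0$ and $\|h^+_{\cdot+p}-h^+\|\to0$ as $N\to\infty$. By the Arzelà–Ascoli theorem, the translated solutions have a limit that solves (3) for $t\ge0$. This limit is $p$-periodic, by the Lipschitz estimate in Lemma 2. It has $u(0)=U(\theta,0)+\eta(\theta)$, and by (a) it stays within $\delta_T$ of the constant $(U,V)(\theta,0)$.

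Let $v$ be the mean of $b$ in the limit. The solution $(v,\gamma)\cdot\big(J[\eta(\theta)](\gamma t)\big)$ has the same $u(0)$ and the same mean of $b$. Since $p$ is fixed, both solutions satisfy the smallness condition of Lemma 2(b) when $c_0$ is small and $T$ is large. They therefore coincide. Together with (10), this proves (b).

If $-T$ failed to be regular for arbitrarily large $N$, we could choose frames $s_N$ in a compact set and sites $n_N$ with $\tau_{n_N}(-T)=0$. This contradicts (b) and Lemma 1(c). Finally, where $\beta=0$, the sequence $\eta$ does not depend on $\theta$, and (10) gives $K^+=K$. ∎

Local convergence of the coefficients does not by itself preserve zeros of the dominant solution, because those zeros may lie in a region swept by the local segments. The next proposition shows that some distant zero nevertheless survives at every site.

We say that a family has property $\mathcal P(\ell,X)$ if, whenever $\rho(s)<X$ and $\Psi(s)\ge\ell$,
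$$\text{for every }n\text{ there is }\mu\in Z_n(K(s))\text{ with }|c+\alpha\mu|>X. \tag{12}$$

**Proposition 5.** There is a nondecreasing function $\Delta:(-\infty,5]\to(0,1)$ with the following property. If $K$ satisfies $\mathcal P(\ell,X)$, where $\ell\le5$, and $1<X'<X\le2$, then there is a family $K^+$ that satisfies $\mathcal P(\ell-\Delta(\ell),X')$. It agrees with $K$ wherever $\Psi\ge\ell+1$ or $\rho\ge3$.

*Proof:* On the set $\{\rho<3,\ \ell-2<\Psi<\ell+1\}$, we have $|\alpha|>\alpha_*:=e^{(\ell-11)/36}$. Choose a smooth $\beta$, compactly supported in this set, with $0\le\beta\le c_0\alpha_*^2$. Require $\beta=c_0\alpha_*^2$ on $\{\rho\le2,\ \ell-1\le\Psi\le\ell\}$, and put $\Delta(\ell)=c_0^2\alpha_*^6$. By Lemma 3(b), every frame in the compact set
$$\mathcal S=\{\rho\le X',\ \Psi\ge\ell-\Delta(\ell)\}$$
satisfies $\Psi(s_\theta)\ge\ell$ for all $\theta$.

Define $K^+$ by (11), and suppose that no choice of large $T$ and $N$ works. For each large $T$, there are then $N\to\infty$, $s_N\in\mathcal S$, and sites $n=n_N$ such that $Z_n(K^+(s_N))$ does not meet $\mathcal D(s_N)$, where
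$$\mathcal D(s)=\{\mu:|c+\alpha\mu|>X'\}.$$
Pass to a subsequence as in Lemma 4(b), with limit $(s,\theta)$. Fix $X'<X_1<X_2<X$. We obtain a contradiction in four steps.

*Step 1: A normalized dominant solution.* Consider the flow starting at $J[h^+(s_N)]$, and let $\mu$ range over a compact subset of $\mathbb C\setminus[-2,2]$. The ratios $m_j=\psi_j/\psi_{j-1}$ obey
$$m_{j+1}=\mu-b_j-a_j/m_j. \tag{13}$$
By (5), after a time $t_1=O(N)$ all these maps contract a fixed small disc about $x$ into itself. Thus, for $t\ge t_1$, the dominant solution has ratios $m_j(t)=x+O(e^{-\omega t})$, holomorphic in $\mu$. Put
$$\psi_j(t)=x^je^{-it/x}\exp\Big(i\int_t^\infty\Big(\frac{a_j}{m_j}-\frac1x\Big)dt'\Big).$$
The quotient of this expression by any dominant solution evolving under (3) is constant in $t$. Letting $t\to\infty$ shows that the quotient is also independent of $j$. Hence $\psi$ is itself such a solution.

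Continue it back to $t=0$. The linear equation for $(\psi_j,\psi_{j-1})$ has bounded coefficients. Therefore $\varphi_j=x^{-j}\psi_j(0)$ is holomorphic off $[-2,2]$, and
$$|\varphi_j|\le e^{O(N)}$$
on compact sets, uniformly in $j$ and $T$.

For $|\mu|\ge10$ we can take $t_1=0$. For any site $n'$, this gives
$$\log\varphi_n=\sum_{j=n'+1}^{n}\log\frac{m_j(0)}{x}+i\int_0^\infty\Big(\frac{a_{n'}(t)}{m_{n'}(t)}-\frac1x\Big)dt, \tag{14}$$
with the usual sign convention when $n'>n$. In particular, $\log\varphi_n=O(N)$ there.

*Step 2: Consequence of having no zeros.* Define
$$\Phi_N=\sum_{j\le n}\nu_{n,j}(-T)\,x^{j-n}\varphi_j.$$
By Lemma 1, its zero set is $Z_n(K^+(s_N))$. For $|\mu|\ge10$, write
$$\Phi_N=\varphi_ng_N,\qquad g_N=\sum_{j\le n}\nu_{n,j}(-T)\frac{\psi_j(0)}{\psi_n(0)}. \tag{15}$$
Lemmas 1(c) and 4(b), together with the contraction in (13), show that $g_N$ converges to the corresponding function $g$ of $J_\infty$. Since $g(\mu)\to1$ as $\mu\to\infty$, the zeros of $g$ are isolated.

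On each compact subset of $\mathcal D(s)$, the function $\Phi_N$ is eventually zero-free and bounded by $e^{O(N)}$. Every disc in $\{|\mu|>10\}$ contains a point where $g\neq0$, and hence where $|\Phi_N|\ge e^{-O(N)}$. Harnack's inequality and the gradient estimate for harmonic functions give
$$\limsup_{N\to\infty}\ \sup_{\mu\in E}\frac1N\left|\frac{\Phi_N'(\mu)}{\Phi_N(\mu)}\right|\le C_E \tag{16}$$
for every compact $E\subset\mathcal D(s)$. The constant is independent of $T$ and locally uniform in $s$.

*Step 3: For large $T$, we have $\rho(s_\theta)>X_1$.* Suppose that $\rho(s_\theta)\le X_1$. Then (12) applies to $K(s_\theta)$. By Lemma 4(b), the dominant solution of $J_\infty(-T)$ vanishes at the site under consideration for some $\mu_0$ with
$$|c+\alpha\mu_0|>X-\delta_T>X_2.$$
Let $\zeta$ be the direction of $c+\alpha\mu_0$, and let $\mathcal O$ be the half-plane $\{H>X_2\}$. Then $\mu_0\in\mathcal O\subset\mathcal D(s)$.

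Take the path of Lemma 3(c) with $R=X_1$, and choose $n'$ in (14) so that $\theta_{n'}$ tends to the end of its arc. Since $|\alpha|\le1$, all local segments on the path have distance at least $X_2-X_1$ from $\mathcal O$.

Put $W=\lfloor\sqrt N\rfloor$. Let $\tilde m_j$ be the continued fraction (13) truncated to the sites $j-W,\ldots,j-1$, and let $\tilde x$ be its value for the free matrix. Then $1/\tilde m_j$ is a corner entry of the resolvent of a $W\times W$ section.

By Lemma 4(a), the symmetric form of this section, with off-diagonal entries $e^{u/2}$, is within $O(\delta_T)$ of a normal matrix whose spectrum lies in the local segment. Thus, for large $T$, the functions $\tilde m_j^{\pm1}$ along the path are holomorphic and locally uniformly bounded on $\mathcal O$. The resolvent identity and (5) also give
$$a_{n'}/\tilde m_{n'}-1/\tilde x=O(e^{-\omega t}).$$

Define $\Lambda_N$ by the right-hand side of (14), with $m,x$ replaced by $\tilde m,\tilde x$. It is holomorphic and locally $O(N)$ on $\mathcal O$. Define $\tilde g_N$ by the sum in (15), using the solution with $\psi_n=1$ and $\psi_{n-1}=1/\tilde m_n(0)$. It is holomorphic and locally uniformly bounded on $\mathcal O$, by Lemma 1.

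On a fixed disc in $\mathcal O\cap\{|\mu|>10\}$, contraction gives $\tilde m_j-m_j=O(2^{-W})$. The error in the integrand of (14) is therefore $O(\min\{2^{-W},e^{-\omega t}\})$. On this disc,
$$\Lambda_N-\log\varphi_n=O(N2^{-W/2}),\qquad \tilde g_N-g_N=O(2^{-W}). \tag{17}$$
By Vitali's theorem, $\tilde m_n(0)$ converges throughout $\mathcal O$ to the dominant ratio of $J_\infty$. Hence $\tilde g_N$ converges there to the continuation of $g$, and $g(\mu_0)=0$.

Now consider
$$F_N=\tilde g_N\Big(\frac{\Phi_N'}{\Phi_N}-\Lambda_N'\Big)-\tilde g_N'.$$
On each relatively compact subdomain of $\mathcal O$, it is eventually holomorphic and $O(N)$, by (16). By (15) and (17), it is $O(N2^{-W/2})$ on a fixed smaller disc. The two-constants theorem implies that $F_N\to0$ locally uniformly on $\mathcal O$.

On a small circle about $\mu_0$ that avoids the zeros of $g$, we obtain
$$\oint\frac{\tilde g_N'}{\tilde g_N}\,d\mu=-\oint\frac{F_N}{\tilde g_N}\,d\mu\longrightarrow0.$$
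This contradicts $g(\mu_0)=0$.

*Step 4: The alternative is also impossible.* Let $T\to\infty$ along a sequence for which the limit points $(s,\theta)$ converge, and denote their limit again by $(s,\theta)$. By Step 3,
$$R:=\rho(s_\theta)\ge X_1>X'\ge\rho(s).$$
Choose an endpoint $r=r_\pm(\theta,0)$ with $|c+\alpha r|=R$, and let $\zeta$ be the direction of $c+\alpha r$. Note that $r\in\mathcal D(s)$. Let $\Gamma$ be the path of Lemma 3(c).

On the half-plane $\{H>R\}$, define
$$S(\mu)=-\int_\Gamma\Big[\log\frac mx\,d\theta-i\Big(\frac{e^U}{m}-\frac1x\Big)dt\Big],$$
where
$$m=\frac{\mu-V+D}{2},\qquad D=\sqrt{(\mu-r_+)(\mu-r_-)}\sim\mu .$$
For $|\mu|\ge10$, Lemma 4(a) and the contraction in (13) give $m_j(t)=m(\theta_j,2\pi t/N)+O(\delta_T)$ for large $N$. Apply dominated convergence in (14), first as $N\to\infty$ and then as $T\to\infty$. Together with (15), this shows that $2\pi\Phi_N'/(N\Phi_N)$ tends to $S'$ on a distant disc in the half-plane. By (16) and Montel's theorem, $S'$ extends holomorphically to $\mathcal D(s)$. In particular, $S''$ is bounded near $r$.

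On the other hand,
$$S'(\mu)=-\int_\Gamma\Big[\frac{d\theta+i(e^U/m)\,dt}{D}-\frac{d\theta+ix^{-1}dt}{\sqrt{\mu^2-4}}\Big].$$
Put $\mu=r+\delta\zeta/\alpha$ with $\delta\downarrow0$. By Lemma 3(c), only the beginning of $\Gamma$ can contribute an unbounded term to $S''$.

In terms of arclength $\sigma$, the endpoint there is $r-v_0\sigma+O(\sigma^2)$, with $\operatorname{Re}(\bar\zeta\alpha v_0)>0$. Also $e^U/m=\pm\gamma(\theta)+O(\sqrt{\delta+\sigma})$, and exactly one of $d\theta$ and $dt$ is nonzero. The integrand of $S''$ is therefore
$$k_0(\delta\zeta/\alpha+v_0\sigma)^{-3/2}+O\big((\delta+\sigma)^{-1}\big),\qquad k_0\ne0.$$
The integral of the first term has modulus comparable to $\delta^{-1/2}$, while that of the second is $O(\log(1/\delta))$. Thus $S''$ is unbounded near $r$, which is the required contradiction. ∎

The gain $\Delta(\ell)$ does not depend on $X-X'$. We can therefore iterate with a summable loss of radius.

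**Theorem 6.** There is a continuous path $K^r$, $r\ge0$, of isospectral periodic matrices, with a common period on each bounded interval of $r$, such that $K^0$ is free and
$$Z_n(K^r)\cap\{|\mu|>r\}\ne\emptyset\qquad\text{for every }r>2\text{ and every }n\in\mathbb Z.$$

*Proof:* The constant free family $K_0$ satisfies $\mathcal P(5,2)$ vacuously, because $\rho<2$ implies $\Psi<4$. Put $\ell_0=5$, $\ell_{k+1}=\ell_k-\Delta(\ell_k)$, and $X_k=1+2^{-k}$. Proposition 5 gives families $K_k$ that satisfy $\mathcal P(\ell_k,X_k)$.

Since $\Delta$ is positive and nondecreasing, $\ell_k\to-\infty$. The families therefore become independent of $k$ on every set where $\Psi$ is bounded below. Let $K^r$ be the eventual value of $K_k(0,1/r)$. It is free for $0<r\le2/3$, so the path extends to $r=0$. For $r>2$, (12) gives the assertion. ∎

## IV. Counterexamples

### A. Padé Approximants

We now join long pieces of the matrices $K^r$, rescaled so that their spectra shrink while their zeros move outward.

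**Theorem 7.** There is a function $f$, meromorphic in $\mathbb C$ and holomorphic at $0$, such that every diagonal Padé approximant $[n/n]$ of $f$ has degree $n$ and, for all large $n$, has a pole $z_n$ with $z_n\to0$. Consequently, no subsequence converges uniformly to $f$ in any neighborhood of $0$.

*Proof:* Put
$$d(r)=(1+r)^{-1/2},\qquad J^r=(0,d(r))\cdot K^r,\qquad \Omega_r=\{|\lambda|\ge3d(r)\}\cup\{\infty\}.$$
Describe a solution of $J^r\psi=\lambda\psi$ by the point $y=\psi_{-1}/\psi_0$ of the Riemann sphere. Let $y_r^+(\lambda)$ correspond to the dominant solution and $y_r^-(\lambda)$ to the other Floquet solution. These points are distinct, holomorphic in $\lambda$ near $\Omega_r$, and jointly continuous in $(r,\lambda)$. At infinity they equal $0$ and $\infty$, respectively.

Using chordal distance, put
$$\chi_r(\lambda,y)=\frac{\operatorname{dist}(y,y_r^+(\lambda))}{\operatorname{dist}(y,y_r^-(\lambda))}.$$
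Advancing by a period $p$ multiplies $\chi_r$ by $|x(\lambda/d(r))|^{-2p}$, which is at most $1/4$ on $\Omega_r$.

There is a nonincreasing function $\varepsilon(r)\in(0,1/2]$ with the following property. Suppose that $rd(r)\ge4$, that $y(\lambda)$ is meromorphic near $\Omega_0$, and that $\chi_r(\lambda,y(\lambda))\le\varepsilon(r)$ on $\Omega_0$. Then, for each $n\ge0$, the solution with initial ratio $y(\lambda)$ vanishes at site $n$ for some $|\lambda|>rd(r)$.

Indeed, for the finitely many sites in the first period, this follows from Theorem 6, Hurwitz's theorem, and compactness in $r$. It extends to later periods because $\chi_r$ decreases.

Choose $0=r_0<r_1<\cdots\to\infty$ so finely spaced that
$$\chi_{r_{k+1}}\big(\lambda,y^+_{r_k}(\lambda)\big)<\varepsilon(r_{k+1})\qquad\text{on }\Omega_{r_k}.$$
Form a matrix $J$ on $n\ge0$ by joining whole periods of $J^{r_0},J^{r_1},\ldots$. Make the $k$th piece so long that, for $\lambda\in\Omega_{r_k}$, passage through it maps
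$$\{\chi_{r_k}\le1\}\quad\text{into}\quad\{\chi_{r_{k+1}}\le\varepsilon(r_{k+1})\}. \tag{18}$$

The polynomials (2) start at $y=0$, and $\chi_0(\lambda,0)=1/|x(\lambda)|<1/2$ on $\Omega_0$. Hence, for large $k$, every $q_n$ whose index lies in the $k$th piece has a zero of modulus greater than $r_kd(r_k)$. This bound tends to infinity.

It remains to show that the formal series $\sum_j(J^j)_{00}\lambda^{-j-1}$ is meromorphic off $\lambda=0$. Continue the $l$th piece periodically forever, and let $G^{(l)}$ be the $(0,0)$ resolvent entry of the resulting bounded matrix. Since $a_0=1$, we have $G^{(l)}=1/y$, where $y$ is obtained by transporting $y^-_{r_l}$ back to the origin.

By (18), for $k\le l$ the transported value at the start of piece $k$ satisfies $\chi_{r_k}>1$ on $\Omega_{r_k}$. As $l$ varies, these values form a normal family in the interior of $\Omega_{r_k}$. Passage through the first $k$ pieces is given by a fixed polynomial matrix with nonzero constant determinant. Since the sets $\Omega_{r_k}$ exhaust $\{\lambda\ne0\}$, the functions $G^{(l)}$ form a normal family of meromorphic functions on $\mathbb C\setminus\{0\}$.

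They are also uniformly bounded on $\Omega_0$, because $\chi_0>1$ keeps $y$ away from $0$. A subsequential limit $G$ is therefore meromorphic off $0$ and holomorphic at infinity. Each Laurent coefficient of $G^{(l)}$ at infinity eventually equals the corresponding $(J^j)_{00}$. Thus $G$ has the required expansion, and $f(z)=G(1/z)$ has the stated properties by Section II-B. ∎

### B. Lanczos Models

**Theorem 8.** Let $\epsilon\in(0,1)$.

(a) There is a complex single-input single-output system on $\ell^2$ that satisfies Specifications (i)–(iii).

(b) There is $n_0=n_0(\epsilon)$ such that, for infinitely many $N$, some minimal complex single-input single-output system of dimension $N$ has $\|A\|\le\epsilon$, has Lanczos models of all orders $n\le N$, and satisfies
$$\operatorname{rad}(\hat A_n)>1\qquad\text{for all }n_0\le n\le N-n_0.$$

(c) Both statements hold for real systems with two inputs and two outputs, with all state dimensions doubled.

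*Proof:* For (a), write the function of Theorem 7, which vanishes at $0$, as
$$f(z)=\frac{zg_1(z)}{1-zg_2(z)}$$
with $g_1,g_2$ entire. Let $A_0e_k=w_{k+1}e_{k+1}$ be a weighted shift. Choose $w_k\downarrow0$ so slowly that the Taylor coefficients of $g_1$ and $g_2$, divided by $w_1\cdots w_k$, are square summable.

With $B=e_0$, there are then bounded functionals $C_1,C_2$ such that $g_j(z)=C_j(I-zA_0)^{-1}B$. The operator $A=A_0+BC_2$ is compact, and $zC_1(I-zA)^{-1}B=f(z)$. This gives (ii) and (iii). Multiplying $A$ by a small constant multiplies every $\operatorname{rad}(\hat A_n)$ by its modulus, which gives (i).

For (b), repeat the joining construction with $d\equiv1$. Let $r$ rise in finitely many steps from $0$ to $r_*=4/\epsilon$, remain there for any sufficiently large number of periods, and return to $0$. The rising and returning parts have lengths bounded in terms of $\epsilon$. In the middle part, every $q_n$ has a zero of modulus greater than $r_*$.

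At the final index $N$, the ratio $q_{N-1}/q_N$ satisfies $\chi_0\le1/2$ on $\Omega_0$, whereas $\chi_0(\lambda,\infty)=|x|>1$. Thus $q_N$ has no zero in $\Omega_0$. Take for $A$ the resulting $N\times N$ matrix multiplied by $\epsilon/4$, with $B=e_0$ and $C=e_0^{\mathsf T}$. The system is minimal because its off-diagonal entries are nonzero. Since $\operatorname{rad}(A)<\epsilon$, a change of coordinates gives $\|A\|\le\epsilon$ and leaves (1) unchanged.

For (c), regard the complex state, input, and output spaces as real spaces. Formula (1) commutes with this identification, which preserves norms and spectral radii. ∎

### C. Remarks on Scope

The function in Theorem 7 has complex coefficients, and we do not show that it can be chosen entire. The proof gives no estimate of its growth, or of $n_0(\epsilon)$. There is no conflict with convergence in capacity [5], because the poles $z_n$ can lie in the exceptional sets.

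For the retrofit design of [1], Theorem 8 concerns the projection determined by equally long input and output Krylov sequences. It does not exclude stable models obtained by adding other directions, nor guarantees that use the physical structure of a power network.

## V. Concluding Remarks

We have constructed a function meromorphic in the plane for which no subsequence of diagonal Padé approximants converges uniformly near the expansion point. In system terms, neither compactness nor an arbitrarily small norm of the state operator ensures that raising the order of a two-sided Krylov model restores stability. Designs that need a stable matched model must therefore enforce stability or rely on further structure of the plant. Whether the counterexample can be made entire, or scalar with real coefficients, remains open.

## References

[1] T. Ishizaki, M. Koike, and J. Imura, "Transient response improvement for interconnected linear systems: Low-dimensional controller retrofit approach," arXiv:1703.05209, 2017.

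[2] G. A. Baker, Jr., J. L. Gammel, and J. G. Wills, "An investigation of the applicability of the Padé approximant method," *J. Math. Anal. Appl.*, vol. 2, 1961.

[3] D. S. Lubinsky, "Rogers–Ramanujan and the Baker–Gammel–Wills (Padé) conjecture," *Ann. of Math.*, vol. 157, pp. 847–889, 2003.

[4] V. I. Buslaev, "On the Baker–Gammel–Wills conjecture in the theory of Padé approximants," *Sb. Math.*, vol. 193, 2002.

[5] Ch. Pommerenke, "Padé approximants and convergence in capacity," *J. Math. Anal. Appl.*, vol. 41, 1973.

[6] D. S. Lubinsky, "Padé tables of a class of entire functions," *Proc. Amer. Math. Soc.*, vol. 94, pp. 399–405, 1985.

[7] D. S. Lubinsky, "On uniform convergence of diagonal multipoint Padé approximants for entire functions," *Constr. Approx.*, vol. 49, 2019.

[8] C. I. Byrnes and A. Lindquist, "The stability and instability of partial realizations," *Systems Control Lett.*, vol. 2, 1982.

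[9] E. J. Grimme, D. C. Sorensen, and P. Van Dooren, "Model reduction of state space systems via an implicitly restarted Lanczos method," *Numer. Algorithms*, vol. 12, 1996.

[10] M. G. Gasymov, "Spectral analysis of a class of second-order non-self-adjoint differential operators," *Funct. Anal. Appl.*, vol. 14, 1980.

[11] W. W. Symes, "The QR algorithm and scattering for the finite nonperiodic Toda lattice," *Physica D*, vol. 4, 1982.

[12] P. Deift, L. C. Li, and C. Tomei, "Toda flows with infinitely many variables," *J. Funct. Anal.*, vol. 64, 1985.

[13] J. Duchon and R. Robert, "Global vortex sheet solutions of Euler equations in the plane," *J. Differential Equations*, vol. 73, 1988.

[14] F. Forstnerič and J. Globevnik, "Discs in pseudoconvex domains," *Comment. Math. Helv.*, vol. 67, 1992.

[15] W. B. Gragg and A. Lindquist, "On the partial realization problem," *Linear Algebra Appl.*, vol. 50, 1983.
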